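# Divergence of Excited Finite-Memory Gaussian Process Dynamical Models with a Linear Kernel Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process state space models are expensive to simulate because each new state depends on the whole past. Conditioning only on the last $m$ transitions gives a Markov model, which should ideally inherit the boundedness of the exact model. We show that this fails if the kernel is the sum of a linear kernel and a persistently excited bounded kernel. In every dimension and for all training data, every memory length $1\le m<\infty$ gives unbounded trajectories with probability one. This happens even when the memoryless model is bounded in mean square and the exact model is bounded with probability arbitrarily close to one. For a scalar linear model with white process noise, we also determine how long the approximation lasts. For $0<\gamma<1/4$, the exit time from $[-m^\gamma,m^\gamma]$, divided by $m^2\log m$, has an explicit limit law, which is exponential apart from an atom at zero. Within this range of amplitudes, the critical memory length for a horizon $T$ is $\sqrt{T/\log T}$.

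## I. Introduction

Simulation with a learned model is a common way to test a controller before it is applied to the plant. A Gaussian process state space model (GP-SSM) suits this task because its samples reflect the uncertainty left by the training data. Exact sampling, however, conditions every step on all previous transitions. Dropping this conditioning gives a Markov chain, which is mean square bounded for the squared exponential kernel [2] but can severely misjudge the spread of the trajectories [3], [4].

Beckers and Hirche [1] propose an intermediate model, the approximated GP-SSM (GP-ASSM), which retains the last $m$ transitions. Two of their results concern unbounded kernels. Their Theorem 2 uses a scalar linear kernel to show that a bounded memoryless model can become unbounded when memory is added. In that example, memory one is already exact, and the trajectory diverges only if the sampled slope is unstable. Their Theorem 3 states that moment bounds pass from longer to shorter memory, which is their argument for using the approximation safely.

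A Gaussian slope is always unstable with some probability. For kernels with a linear term, the useful improvement of [1] would therefore be a statement about probabilities: if the exact model is very likely to be bounded, then so is the approximation, at least for long memory. We show that no such statement holds.

Other work on truncated context evaluates the predictor along the true process. Park and Tu [5] bound the resulting loss, and Ziemann et al. [6] show that a partially observed random walk requires filters of logarithmic length. A GP-ASSM instead learns from its own samples. Related feedback appears in escape dynamics in economics [7] and in iterated Bayesian learning [8], where hypotheses are eventually distributed according to the prior.

**Contributions:** First, we prove almost sure divergence for every finite memory $m\ge1$ if the kernel is linear plus bounded and the bounded part is excited. A single model with standard kernels satisfies these conditions for all $m$ at once. The reason is that a window forgets stable dynamics, whereas unstable dynamics generate ever larger states that confirm them. Second, for a scalar model with process noise, we find the limit law of the time needed to reach the amplitude $m^\gamma$, $0<\gamma<1/4$. This gives a necessary and sufficient condition on the memory in that range.

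**Notation:** The Euclidean and operator norms are denoted by $\|\cdot\|$, the history up to time $t$ by $\mathcal F_t$, and $\Delta G_t=G_{t+1}-G_t$. Positive constants $c,C$ may change from line to line.

Section II introduces the models. Section III proves divergence, and Section IV determines the lifetime. A discussion follows.

## II. Preliminaries and Definitions

### A. Exact and Approximated Models

Let $x_t\in\mathbb R^n$ be the state, with $x_0$ fixed. The input is $u_t=g_t(x_t)\in\mathcal U$ with measurable $g_t$, which covers both open and closed loops. Put $\xi_t=[x_t;u_t]$.

The components of the transition map $f$ are independent zero-mean GPs with kernel $k$. They are conditioned on a finite training set $\mathcal D=\{X,Y\}$ with noise variance $\sigma_n^2>0$. Unless stated otherwise, the law of $f$ means this posterior. The GP-SSM draws $f$ once and iterates $x_{t+1}=f(\xi_t)$.

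**Definition 1** ([1])**.** The GP-ASSM with memory $m$ draws $x_{t+1}$ from the Gaussian law of $f(\xi_t)$ given the *stored values*
$$f(\xi_j)=x_{j+1},\qquad \max(0,t-m)\le j<t,$$
where the locations $\xi_j$ are treated as fixed.

### B. Kernels with a Linear Term

**Assumption 1.** The kernel is $k(\xi,\xi')=x^\top x'+k_0(\xi,\xi')$, where $k_0$ is a bounded kernel on $\mathbb R^n\times\mathcal U$.

**Assumption 2** (excitation)**.** There is $c>0$, possibly depending on $m$, such that the Gram matrix of $k_0$ at $\xi_{t-m},\dots,\xi_t$ is at least $cI$ for all $t\ge m$ and all values of the states.

*Example 1.* Let $k_0$ be an isotropic squared exponential kernel and $u_t=[\cos\omega t;\sin\omega t]$. The Gram matrix is an entrywise product $K_x\circ K_u$, where $K_x$ has unit diagonal. By the Schur product theorem, it is at least $\lambda_{\min}(K_u)I$. The matrix $K_u$ does not depend on $t$ and is positive definite if the inputs are distinct. Hence Assumption 2 holds for every $m$ if $\omega/2\pi$ is irrational. For the input of period 100 used in [1], it holds for $m\le99$.

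**Property 1.** Under Assumption 1,
$$f(\xi)=A\phi(\xi)+h(\xi),\tag{1}$$
where $\phi(\xi)-x$ is deterministic and bounded, and $A$ and $h$ are independent. The rows of $A$ are independent Gaussian vectors with a common covariance $\Sigma\succ0$. The components of $h$ are independent GPs with bounded means and a kernel $k_h$ satisfying $ck_0\preceq k_h\preceq k_0$.

*Proof.* Write $f=Ax+f_0$. Let $X_x$ contain the training states, let $K_0$ be the Gram matrix of $k_0$ at $X$, and put $B=(K_0+\sigma_n^2I)^{-1}$. Linear regression gives
$$\Sigma=(I+X_xBX_x^\top)^{-1},\qquad \mathrm EA=Y^\top BX_x^\top\Sigma.\tag{2}$$
Given $A$, the process $f_0$ has mean $(Y^\top-AX_x)Bk_0(X,\xi)$ and a kernel $k_h$ that does not depend on $A$. Thus (1) holds with $\phi(\xi)=x-X_xBk_0(X,\xi)$. In the feature space of $k_0$, the conditional covariance operator lies between $\sigma_n^2(\sigma_n^2+\|K_0\|)^{-1}I$ and $I$, which gives the bounds on $k_h$. ∎

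## III. Divergence of Approximated Models

### A. No Memory and Full Memory

We first record that both extreme memory lengths behave well when the data indicate a stable system.

**Proposition 1.** Let Assumption 1 hold.

1. If $p\ge1$ and $\mathrm E\|A\|^p<1$, the GP-ASSM with $m=0$ satisfies $\sup_t\mathrm E\|x_t\|^p<\infty$.
2. If $k_0$ is squared exponential and $\mathcal U$ is bounded, the GP-SSM is almost surely bounded on the event that $A$ has spectral radius less than one.

*Proof.* For $m=0$, the pair $(A,h)$ is redrawn at each step. By (1),
$$\|x_{t+1}\|_{L^p}\le(\mathrm E\|A\|^p)^{1/p}\|x_t\|_{L^p}+C,$$
which proves the first claim.

Under the prior, the suprema of $\|f_0\|$ over the products of unit cubes with $\mathcal U$ are identically distributed. They have Gaussian tails by Fernique's theorem. The Borel–Cantelli lemma gives $\sup_u\|f_0(x,u)\|=o(\|x\|)$ almost surely. This persists under the posterior, which is absolutely continuous with respect to the prior. The second claim follows by using a norm in which $A$ is a contraction. ∎

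### B. Finite Memory

The next lemma constructs a memory content that the model is likely never to forget.

**Lemma 1.** Let $1\le m<\infty$ and let Assumptions 1 and 2 hold. There are points $x^*_{-m},\dots,x^*_0$ such that, for every $t_0\ge m$,
$$\mathrm P(\|x_t\|\to\infty\mid\mathcal F_{t_0})\ge\tfrac12$$
whenever $\|x_{t_0+j}-x_j^*\|\le1$ for $-m\le j\le0$.

*Proof.* Condition on $\mathcal F_{t_0}$ and shift time so that $t_0=0$. In this proof, $\mathbb R^n$ carries the inner product $x^\top\Sigma x'$, with norm $|\cdot|$. Choose $\Lambda\ge2$ such that $\mathrm E|Ae|\le\Lambda|e|$ for every fixed $e$. Put $\rho=4\Lambda$ and $r=\min(m,n)$.

Take orthonormal vectors $v_1,\dots,v_r$, extend them periodically in the index, and set
$$x_j^*=N\rho^jv_j$$
with $N$ large. The constants below depend on neither $N$ nor $t_0$.

*Step 1: Size of the stored values.* Let $J_t$ be the squared Mahalanobis distance of the stored values from their mean, under the law of $(f(\xi_{t-m}),\dots,f(\xi_{t-1}))$. Conditioning on these values moves the mean of any jointly Gaussian scalar by at most $\sqrt{J_t}$ standard deviations and does not increase its variance.

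Appending $x_{t+1}$ adds a $\chi_n^2$ variable to $J_t$, and deleting a value cannot increase it. Hence $\mathrm EJ_t\le J_0+nt$.

Moreover, $J_0$ is at most the sum of the squared Mahalanobis distances of any matrix $A$ and any values of $h$ that together reproduce the stored values. A fixed matrix with $v_j\mapsto\rho v_{j+1}$ leaves bounded residuals. Property 1 and Assumption 2 therefore give $J_0\le C$.

*Step 2: A fitted recurrence.* Put $z_j=\rho^{-j}\phi(\xi_j)$ and $Q_t=[z_{t-r},\dots,z_{t-1}]$. Define $c_t,e_t,d_t$ by
$$z_t=Q_tc_t+e_t,\qquad e_t\perp\operatorname{range}Q_t,\qquad z_{t+1}=Q_{t+1}c_t+d_t.$$
With $c^*=(1,0,\dots,0)^\top$, we initially have
$$\sigma_{\min}(Q_0)\ge N/2,\qquad |e_0|\le C,\qquad\|c_0-c^*\|\le C/N.$$

Let $\vartheta$ be the first time at which $\|c_t-c^*\|>1/2$. The projection of $Q_{t+1}$ onto the range of $Q_t$ is $Q_t$ times the companion matrix of $c_t$. For $t<\vartheta$, this companion matrix is within $1/2$ of a cyclic permutation. Consequently,
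$$\sigma_{\min}(Q_{t+1})\ge N2^{-t-2},\qquad t<\vartheta.\tag{3}$$
By the definition of least squares,
$$|e_{t+1}|\le|d_t|,\qquad\|c_{t+1}-c_t\|\le2^{t+2}|d_t|/N.\tag{4}$$

*Step 3: The recurrence freezes.* Let $t<\vartheta$. Up to an error $C\rho^{-t}$ caused by $\phi(\xi)-x$, the vector $\rho d_t$ is a linear combination of $x_{t-r+1},\dots,x_{t+1}$. By (1), this combination is distributed as $Ae_t$ plus a combination of $r+1$ values of $h$ with coefficients $O(\rho^{-t})$, conditioned on the stored values.

If $r=n$, then $e_t=0$. If $r=m$, then $e_t^\top\Sigma\phi(\xi_j)=0$ at every stored location, so the conditioning does not change the law of $Ae_t$. In both cases, Step 1 gives
$$\mathrm E[|d_t|\mid\mathcal F_t]\le\tfrac14|e_t|+C\rho^{-t}(1+\sqrt{J_t}).$$
Since $\rho\ge8$, the first inequality in (4) implies $\mathrm E[|d_t|;t<\vartheta]\le C4^{-t}$. The second then gives
$$\mathrm E\sum_{t<\vartheta}\|c_{t+1}-c_t\|\le C/N.$$
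For large $N$, Markov's inequality yields $\mathrm P(\vartheta=\infty)\ge1/2$. On this event, (3) shows that $|\phi(\xi_t)|\ge(N/4)(\rho/2)^t$. ∎

The excitation keeps giving the model opportunities to reach this memory content.

**Theorem 1.** Consider a GP-ASSM with memory $1\le m<\infty$ under Assumptions 1 and 2. For every training set and initial state,
$$\max_{t-m\le j\le t}\|x_j\|\longrightarrow\infty\qquad\text{almost surely}.\tag{5}$$

*Proof.* Fix $R$ and suppose that the maximum in (5) is at most $R$ at a time $t\ge m$. While the last $m+1$ states remain in a bounded set, Property 1 and Assumption 2 bound the predictive mean. They also bound the predictive variance above and away from zero, uniformly in time. The next $m+1$ states therefore fall into the balls of Lemma 1 with conditional probability at least some $p_R>0$.

Thus the event $\mathcal B=\{\|x_t\|\to\infty\}$ satisfies $\mathrm P(\mathcal B\mid\mathcal F_t)\ge p_R/2$ at every such time. By Lévy's zero–one law, $\mathrm P(\mathcal B\mid\mathcal F_t)\to1_{\mathcal B}$ almost surely. Infinitely many such times would force $\mathcal B$, which contradicts their existence. Hence there are almost surely only finitely many, for every integer $R$. ∎

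**Corollary 1.** For every $n$, $p\ge1$ and $\epsilon>0$, the model of Example 1 with irrational $\omega/2\pi$ has a training set for which all of the following hold:

- The GP-ASSM with $m=0$ has bounded $p$-th moments.
- The GP-SSM is bounded with probability at least $1-\epsilon$.
- For every $1\le m<\infty$, the GP-ASSM is bounded with probability zero.

*Proof.* Fix $A_0$ with $\|A_0\|<1$, and take $X_x=RI$ and $Y^\top=RA_0$. The eigenvalues of $B$ stay in a compact subset of $(0,\infty)$. By (2), $\Sigma\to0$ and $\mathrm EA\to A_0$ as $R\to\infty$. Apply Proposition 1 and Theorem 1. ∎

## IV. Lifetime of the Approximation

### A. A Scalar Model

Theorem 1 leaves open how much time a long memory buys. We answer this for
$$x_{t+1}=\alpha x_t+Z_t,\qquad\alpha\sim\mathcal N(\mu,1/\lambda),\tag{6}$$
where the $Z_t$ are standard normal and independent of each other and of $\alpha$.

This is the GP-SSM with $k_0=\max(0,1-|u-u'|)$ and $u_t=t$. One training point at $u=-1$ produces any $\mu$ and any $\lambda>1$. Assumptions 1 and 2 hold for all $m$.

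For $t\ge m$, let $W_t=\{t-m,\dots,t-1\}$. The GP-ASSM reads
$$\begin{gathered}x_{t+1}=a_tx_t+\varepsilon_t,\qquad\varepsilon_t=(1+x_t^2/S_t)^{1/2}Z_t,\\ S_t=\lambda+\sum_{j\in W_t}x_j^2,\qquad S_ta_t=\lambda\mu+\sum_{j\in W_t}x_jx_{j+1}.\end{gathered}\tag{7}$$
Let $\pi$ be the density of $\alpha$, and define
$$P=\int_{-1}^1\pi(a)\,da,\qquad\kappa=\frac{P}{2(\pi(1)+\pi(-1))}.$$
Thus $P$ is the probability that the exact model is stable.

**Theorem 2.** Fix $\mu,\lambda,x_0$ and $0<\gamma<1/4$. Let $\tau_m$ be the first time at which the GP-ASSM (7) satisfies $|x_t|>m^\gamma$. For every $s>0$,
$$\lim_{m\to\infty}\mathrm P(\tau_m>s\,m^2\log m)=P\exp\Big(-\frac{s}{\kappa\gamma}\Big).$$

The proof occupies the next three subsections. It follows a slowly varying estimate of the slope until it comes within a negative power of $m$ of $\pm1$.

The states $x_0,\dots,x_m$ have the exact law. We may therefore generate them by (6), setting $a_t=\alpha$ and $\varepsilon_t=Z_t$ for $t<m$, and condition on $\alpha$. If $|\alpha|>1$, then $\mathrm P(\tau_m\le m)\to1$. By dominated convergence, it suffices to prove the limit $e^{-s/(\kappa\gamma)}$ for fixed $|\alpha|<1$. Constants may now depend on $\alpha$.

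### B. A Priori Estimates

We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le(\log m)^CY$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-K})$ for every $K$.

For $\mathcal F_j$-measurable coefficients $c_j$, w.o.p.,
$$\Big|\sum c_jZ_j\Big|+\Big|\sum c_j(Z_j^2-1)\Big|\lesssim\Big(\sum c_j^2\Big)^{1/2}+m^{-10}\tag{8}$$
unless $\sum c_j^2>m^{10}$. This follows from the exponential supermartingale inequality and a union bound over dyadic values of $\sum c_j^2$. We use (8) for only polynomially many sums, so all its instances hold simultaneously w.o.p.

The slow variable is a triangularly weighted estimate. With $\omega_i=(m+1-i)/m$, put
$$V_t=\sum_{j\in W_t}\omega_{t-j}x_j^2,\qquad b_t=\frac1{V_t}\sum_{j\in W_t}\omega_{t-j}x_jx_{j+1}.$$
We also use
$$\begin{gathered}v(a)=(1-a^2)^{-1},\quad v_t=v(b_t),\quad w_t=v(a_t),\quad D_t=a_t-b_t,\\ \bar S_t=(S_t-\lambda)/m,\quad\eta_t=x_t\varepsilon_t,\quad\nu_t=2a_t\eta_t+Z_t^2-1.\end{gathered}$$
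Both $\eta_t$ and $\nu_t$ are martingale differences. Subtracting consecutive window sums gives $\Delta V_t=x_t^2-\bar S_t$ and
$$\begin{aligned}S_{t+1}\Delta a_t&=\eta_t-\eta_{t-m}+(a_t-a_{t-m})x_{t-m}^2,\\ V_{t+1}\Delta b_t&=\eta_t+D_t(x_t^2-\bar S_t)-\lambda(a_t-\mu)/m.\end{aligned}\tag{9}$$

Fix $0<\beta<1/2$. Let $\varsigma$ be the first $t\ge m$ with $1-b_t^2\le m^{-\beta}$, capped at $m^3$.

**Lemma 2.** W.o.p., every $m\le t\le\varsigma$ satisfies $|b_t|<1$ and $v:=v_t\le2m^\beta$, and
$$a_j-b_t\lesssim(mv)^{-1/2},\qquad x_j^2\lesssim v,\qquad\sum_{i\in I}x_i^2=|I|v+O^*(v^{3/2}m^{1/2})\tag{10}$$
for all $t-m\le j\le t$ and all intervals $I\subseteq W_t$.

*Proof.* Choose $\delta>0$ with $\beta+2\delta<1/2$. Call $t$ *tame* if $|a_t|<1$, $w_t\le3m^\beta$, $S_t\ge m/2$, and
$$|a_j-a_t|\le m^{\delta-1/2},\qquad x_j^2\le m^\delta w_t\qquad(t-m\le j\le t).$$
The first window is a stable autoregression. By (8), w.o.p. it has $x_j\lesssim1$, $S_m=mv(\alpha)+O^*(\sqrt m)$ and $a_m-\alpha\lesssim m^{-1/2}$. So $m$ is tame.

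Suppose all times from $m$ to $t$ are tame, and put $w=w_t$. Then $w_j=(1+o(1))w$ throughout the preceding $O(\log^2m)$ windows. Also, the conditional variances of the $\varepsilon_j$ are at most 2. The following estimates apply at every tame time in this range.

*States.* With $s=i-m$,
$$x_i=a_s^mx_s+\sum_{j=s}^{i-1}a_s^{i-1-j}\big(\varepsilon_j+(a_j-a_s)x_j\big).$$
The first term is negligible. The noise contributes $O^*(\sqrt w)$ by (8), and the rest is $O(w^{3/2}m^{3\delta/2-1/2})=O(\sqrt w)$. Thus $x_i^2\lesssim w$.

*Interval sums.* Summing $x_{j+1}^2=a_j^2x_j^2+2a_j\eta_j+\varepsilon_j^2$ over an interval $I\subseteq W_i$ gives
$$\sum_{j\in I}(1-a_j^2)x_j^2=|I|+O^*(\sqrt{mw}).$$
If $R_i$ is the oscillation of $a_j$ on $[i-m,i]$, it follows that
$$\sum_{j\in I}x_j^2=|I|w_i+O^*(w^{3/2}m^{1/2}+mw^2R_i).\tag{11}$$
Tameness makes the error $o(mw)$.

*Oscillation.* By (7) and (8), $a_i$ differs by at most $r=O^*((mw)^{-1/2})$ from the $x_j^2$-weighted average of the $a_j$ over $W_i$. Suppose that $a_j\in[A_-,A_+]$ on $[s-m,s)$. Each weight is at most $2x_j^2/(mw)$, and these bounds sum to at most 3 over a window. By Gronwall's inequality, $a_i$ stays within $e^3r$ of $[A_-,A_+]$ on $[s,s+m)$.

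By (11), an interval of length $\lfloor m/2\rfloor$ has weight at least $2/5$ in any window containing it. By symmetry, assume that the weighted average over the last such interval before $s$ is at most $(A_-+A_+)/2$. On the next such interval,
$$a_i\le A_+-\tfrac15(A_+-A_-)+Cr.$$
On the remainder of $[s,s+m)$, the same bound then holds with $2/25$ in place of $1/5$. So the oscillation contracts by $23/25$ per window, up to $Cr$.

Iterate from the first window, where the oscillation is zero, or over the last $\log^2m$ windows. This gives $R_t\lesssim(mw)^{-1/2}$.

*Closing the induction.* Triangular sums are averages of interval sums. Hence $V_t=(1+o(1))mw/2$, and the identity
$$V_tb_t=\sum_{j\in W_t}\omega_{t-j}(a_jx_j^2+\eta_j)$$
gives $b_t-a_t\lesssim(mw)^{-1/2}$. Thus $v_t=w(1+O^*(\sqrt{w/m}))$, and (10) follows with constants independent of $t$.

If $t<\varsigma$, then (7) and (9) give $x_{t+1}^2\lesssim w$ and $\Delta a_t\lesssim1/m$. Therefore $t+1$ is tame and $w_{t+1}\le(1+o(1))m^\beta$. ∎

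From now on, we also stop $\varsigma$ as soon as a conclusion of Lemma 2 fails. It remains a stopping time and is w.o.p. unchanged. Moreover, w.o.p. $\varsigma>2m$ and $b_{2m}=\alpha+o(1)$.

### C. Motion of the Slope

Define the operator
$$L\psi=\frac2\pi\big(\pi(1-b^2)\psi'\big)'=\frac{2\psi''}{v}-4b\psi'-\frac{2\lambda(b-\mu)\psi'}v.$$
The term $-4b$ corresponds to the classical bias $-2b/m$ of the autoregressive estimate [9], incurred once per $m/2$ steps. We derive $L$ by the perturbed test function method [10]. The error must be controlled for singular test functions and close to the unit root.

Write $X_t\approx X_t'$ if there is a mean-zero martingale $M$ with $\mathrm EM_\varsigma^2\le m^C$ such that, w.o.p., for all $2m\le T\le\varsigma$,
$$\Big|\sum_{t=2m}^{T-1}(X_t-X_t')-M_T\Big|\le m^{-c}\Big(1+m^{-2}\sum_{t=2m}^{T-1}v_t\Big).$$

**Lemma 3.** Let $\psi\in C^3(-1,1)$ satisfy $|\psi^{(i)}|\le Cv^i\log(ev)$ for $i=1,2,3$. Then
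$$\Delta\psi(b_t)\approx m^{-2}L\psi(b_t).$$

*Proof.* Abbreviate $v=v_t$, $b=b_t$ and $s=t-m$. Derivatives of $\psi$ are taken at $b$ unless indicated. We have $X_t\approx0$ in each of the following cases.

- **(R1)** $X_t\lesssim v^2m^{-5/2}$. This uses $\beta<1/2$.
- **(R2)** $X_t$ is a martingale difference, or $X_t=\Delta G_t$ with $G_t\lesssim m^{-c}$.
- **(R3)** $X_t$ is the final value of a martingale on $[t-m,t+1]$ that starts at zero and is $O^*(m^{-1-c})$ up to time $\varsigma$.

For (R3), let $M$ be the sum of these martingales, stopped at $\varsigma$. At any time, at most $m$ of them have started but not finished. All martingale increments below are polynomials in $Z_j$ whose coefficients are bounded by powers of $m$ for $j<\varsigma$. This gives the required second moment.

*Step 1: Expansions.* Lemma 2 shows that $S_t/(mv)$, $2V_t/(mv)$ and $w_t/v$ are all $1+O^*(\sqrt{v/m})$. By (9),
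$$\Delta a_t=\frac{\eta_t-\eta_s}{mv}+O^*(m^{-3/2}),\qquad\Delta b_t=\frac{2\eta_t}{mv}+O^*(m^{-3/2}).\tag{12}$$
Both increments are $O^*(m^{-1}v^{-1/2})$, and $\Delta w_t\lesssim v^{3/2}/m$. Hence $y_t=x_t^2-w_t$ satisfies
$$y_{t+1}=a_t^2y_t+\nu_t+O^*(v^{3/2}/m).\tag{13}$$
For any sequence $c_t$, with $H_t=c_tw_t$, this can be rewritten as
$$c_ty_t=-\Delta(Hy)_t+(\Delta H_t)y_{t+1}+H_t\nu_t+O^*(|H_t|v^{3/2}/m).\tag{14}$$

Take $c_t=m^{-2}\chi(b_t)$, where $\chi\lesssim1$ and $\chi'\lesssim v$. Then $H_t\lesssim v/m^2$ and $\Delta H_t\lesssim v^{3/2}/m^3$. Rules (R1) and (R2) give
$$m^{-2}\chi(b_t)x_t^2\approx m^{-2}\chi(b_t)v_t.\tag{15}$$

Next, expand $\Delta\psi(b_t)$ to second order. The remainder is $O^*(v^{3/2}/m^3)$. By (12) and (15), the quadratic term satisfies
$$\tfrac12\psi''(\Delta b_t)^2\approx\frac{2\psi''x_t^2}{m^2v^2}\approx\frac{2\psi''}{m^2v}.$$
In the linear term, use (9) and note that $V_{t+1}$ is $\mathcal F_t$-measurable. We obtain
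$$\Delta\psi(b_t)\approx\frac{2\psi''-2\lambda(b-\mu)\psi'}{m^2v}+c_t(x_t^2-\bar S_t),\qquad c_t:=\frac{\psi'D_t}{V_{t+1}}.\tag{16}$$

*Step 2: Splitting the last term.* Let $N_t=\sum_{j\in W_t}(Z_j^2-1)$. By (8) and (10),
$$\sum_{j\in W_t}(x_{j+1}-a_tx_j)^2=\sum_{j\in W_t}\big(\varepsilon_j+(a_j-a_t)x_j\big)^2=m+N_t+O^*(1).$$
For the cross term, we split $a_j-a_t=(a_j-a_s)+(a_s-a_t)$ before applying (8). By (7), the left side also equals
$$m(1-a_t^2)\bar S_t+x_t^2-x_s^2-2\lambda a_t(a_t-\mu).$$
Therefore
$$\bar S_t=w_t(1+N_t/m)+O^*(v^2/m).\tag{17}$$

For the sequence $c_t$ in (16), we have $H_t=\Gamma_tD_t\lesssim v^{1/2}m^{-3/2}$, where
$$\Gamma_t=\frac{\psi'w_t}{V_{t+1}}=\frac{2\psi'}m+O^*((v/m)^{3/2}),\qquad\Delta\Gamma_t\lesssim\frac{v^{3/2}}{m^2}.$$
Put $q(a)=2\psi'(a)/(m^2v(a))$. Equation (12) gives
$$\Delta H_t=-q(b)(\eta_t+\eta_s)+O^*(vm^{-5/2}).$$
Now combine (14) and (17). Replacing $b$ by $a_s$ in the last two coefficients below costs only an error of type (R1). Thus
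$$c_t(x_t^2-\bar S_t)\approx-q(b)\eta_ty_{t+1}-q(a_s)\eta_sy_{t+1}-\frac{2\psi'(a_s)}{m^2}D_tN_t.\tag{18}$$

*Step 3: The newest and the oldest transition.* We have
$$\mathrm E[\eta_t(a_t^2y_t+\nu_t)\mid\mathcal F_t]=2a_tx_t^2(1+x_t^2/S_t).$$
By (13) and (15), the first term in (18) is therefore $\approx-4b\psi'/m^2$.

For the second term, iterate (13), using $(a_j^2-a_s^2)y_j\lesssim\sqrt{v/m}$:
$$y_{t+1}=\sum_{j=s+1}^ta_s^{2(t-j)}\nu_j+O^*(v^{3/2}m^{-1/2}).$$
Multiply by the $\mathcal F_{s+1}$-measurable factor $q(a_s)\eta_s\lesssim\sqrt v/m^2$. The error falls under (R1). The sum becomes a martingale with partial sums $O^*(v^2/m^2)$, so (R3) applies.

*Step 4: The remaining term.* Put $\tilde a_j=a_j-a_s$. Apply (14) with the coefficients $\tilde a_j$. In this case $H_j\lesssim\sqrt{v/m}$ and $\Delta H_j\lesssim\sqrt v/m$. Summing and using (8), we find
$$\sum_{j=s}^{i-1}(x_j^2-w_s)\tilde a_j\lesssim v^{3/2},\qquad s\le i\le t.\tag{19}$$
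Here replacing $w_j$ by $w_s$ costs $O^*(v)$. Insert (19) into the identity
$$S_i\tilde a_i=\sum_{j\in W_i}(x_j^2\tilde a_j+\eta_j)+\lambda(\mu-a_s).$$
This gives
$$\tilde a_i=B_i+\frac1m\sum_{j=s}^{i-1}\tilde a_j+\frac1{mw_s}\sum_{j=s}^{i-1}\eta_j+O^*(\sqrt v/m),$$
where $B_i\lesssim(mv)^{-1/2}$ collects the terms with $j<s$ and is $\mathcal F_s$-measurable.

Solving this linear recursion enlarges coefficients and errors by at most $(1+1/m)^m\le e$. Estimate (19) also applies to the triangular sum in
$$V_t(b_t-a_s)=\sum_{j\in W_t}\omega_{t-j}(x_j^2\tilde a_j+\eta_j).$$
Subtracting the resulting expansions of $a_t-a_s$ and $b_t-a_s$ yields
$$D_t=B_*+\sum_{j=s}^{t-1}\ell_j\eta_j+O^*(\sqrt v/m),$$
with $\mathcal F_s$-measurable $B_*\lesssim(mv)^{-1/2}$ and $\ell_j\lesssim1/(mv)$.

Since $N_t\lesssim\sqrt m$, the contribution of the error to (18) falls under (R1). Since $\mathrm E[Z_j(Z_j^2-1)]=0$, the product
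$$\Big(B_*+\sum_{j=s}^{i-1}\ell_j\eta_j\Big)\sum_{j=s}^{i-1}(Z_j^2-1)$$
is a martingale in $i$. It starts at zero and is $O^*(v^{-1/2})$ by (8). After multiplication by $2\psi'(a_s)/m^2$, rule (R3) applies.

Only the first term of (18) remains, and (16) gives the claim. ∎

### D. Exit Time and Required Memory

*Proof of Theorem 2.* Define two test functions by $\psi_1(0)=\psi_2(0)=0$ and
$$\psi_1'(b)=\frac{v(b)}{2\pi(b)}\Big(\int_{-1}^b\pi-2\kappa\pi(-1)\Big),\qquad\psi_2'(b)=\frac{v(b)}{2\pi(b)}\int_0^b\pi v.$$
Both satisfy the assumptions of Lemma 3, with $L\psi_1=1$ and $L\psi_2=v$. The smooth function $\psi_1'/v$ equals $\pm\kappa$ at $\pm1$, and $(\log v)'=2bv$. Hence
$$\psi_1=\tfrac\kappa2\log v+O(1),\qquad0\le\psi_2\le C\log^2(ev).$$

Let $\mathcal G$ be the event of overwhelming probability on which all the preceding estimates hold. By optional stopping and the Cauchy–Schwarz inequality, the stopped martingales of Lemma 3 have expectation $o(1)$ on $\mathcal G$. Applying the lemma to $\psi_2$ gives
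$$\mathrm E\Big[\sum_{t=2m}^{\varsigma-1}v_t;\mathcal G\Big]\le Cm^2\log^2m.\tag{20}$$

For $s>0$, put $T=\lfloor sm^2\log m\rfloor$ and $F_m(s)=\mathrm P(\varsigma\le T)$. Apply Lemma 3 to $\psi_1$ at time $\min(\varsigma,T)$, and bound its error by (20). On $\mathcal G\cap\{\varsigma\le T\}$, we have $m^\beta\le v_\varsigma\le2m^\beta$. Dividing by $\log m$ therefore gives
$$\frac{\kappa\beta}2F_m(s)+r_m(s)=\int_0^s(1-F_m(z))\,dz+o(1),$$
where
$$r_m(s)=\frac{\mathrm E[\psi_1(b_T);\,2m\le T<\varsigma,\,\mathcal G]}{\log m}.$$

Since $\psi_1^2\le Cv$, estimate (20) implies $\int r_m^2=O(1/\log m)$. Every subsequential limit $F$ of the monotone functions $F_m$ thus satisfies
$$\frac{\kappa\beta}2F(s)=\int_0^s(1-F(z))\,dz$$
almost everywhere. It follows that $F_m(s)\to1-e^{-2s/(\kappa\beta)}$ for every $s>0$.

It remains to compare $\varsigma$ with $\tau_m$. If $\beta<2\gamma$, the second estimate in (10) gives $\tau_m>\varsigma$ w.o.p. If $2\gamma<\beta<1/2$, the third estimate gives $\tau_m\le\varsigma$ w.o.p., unless $\varsigma=m^3$. Let $\beta$ tend to $2\gamma$ from both sides. ∎

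The theorem translates into a sharp condition on the memory length.

**Corollary 2.** Consider the scalar model (7). Let $0<4\theta<\theta'<1/2$ and $m=m(T)\ge T^{\theta'}$. If $T/(m^2\log T)\to z\in[0,\infty]$, then
$$\mathrm P\Big(\max_{t\le T}|x_t|\le T^\theta\Big)\longrightarrow Pe^{-z/(\kappa\theta)}.$$
For the exact model, the limit is $P$. Among these memory lengths, the GP-ASSM reproduces the exact limit if and only if
$$m\Big/\sqrt{T/\log T}\longrightarrow\infty.$$

*Proof.* Given $|\alpha|<1$, the states of (6) are Gaussian with bounded mean and variance, so their maximum is $O(\sqrt{\log T})$ in probability. Given $|\alpha|>1$, they grow exponentially. This proves the claim for the exact model. Since the first $m$ steps are exact, it also bounds the upper limit for the GP-ASSM by $P$.

We may assume $m\le T$ and pass to a subsequence along which $\theta\log T/\log m\to\gamma\in(0,1/4)$. The probability is monotone in the horizon and in the amplitude, and the limit in Theorem 2 is continuous in $s$ and $\gamma$. The formula follows, including the cases $z=0$ and $z=\infty$. ∎

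## V. Discussion

Corollary 1 shows that the probability of boundedness need not converge to its exact value as $m\to\infty$. Neither more memory nor more training data removes the divergence. Thus the transfer of boundedness stated in [1, Theorem 3] has no counterpart for high-probability boundedness. Some excitation is needed for this conclusion, because memory one is exact in the unforced, noise-free example of [1].

More data can still postpone the failure considerably. For $\mu=0$, the constant in Theorem 2 satisfies $1/\kappa\sim2\lambda(1-P)$ as $\lambda\to\infty$. The exact model incurs the small risk $1-P$ once. The approximation incurs it and then keeps failing at a constant rate on the time scale $m^2\log m$.

Theorem 1 concerns the maximum over a window and gives no growth rate. Theorem 2 is scalar and asymptotic in $m$, and it does not time the final passage from amplitude $m^{1/4}$ to infinity. The memory bound is specific to sliding windows: extending the two sums in (7) over the whole past gives an exact simulator for that model with constant cost per step.

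## Conclusion

For kernels consisting of a linear term and an excited bounded term, every GP-ASSM with finite positive memory is almost surely unbounded, however stable the data indicate the system to be. In the scalar model with process noise, a stable initial slope survives for a time of order $m^2\log m$ before the state exceeds $m^\gamma$, $0<\gamma<1/4$. Boundedness guarantees for such approximations must therefore depend on the horizon.
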